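# The Distortion of a High Dimensional Section of $\ell_1^n$ is NP-Hard to Approximate within Any Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that it is NP-hard, under deterministic reductions, to approximate the $\ell_1/\ell_2$ distortion of a subspace of $\mathbb{R}^n$ within any constant factor. For any fixed $\epsilon>0$, this holds even for subspaces of distortion at most $n^\epsilon$ that are kernels of $\{0,\pm1\}$ matrices with at most $\epsilon n$ rows and $O(1)$ non-zero entries per row. The same is true of the $\ell_1/\ell_p$ distortion for every fixed rational $1<p\le2$. Earlier constant factor hardness for $p=2$ required assumptions stronger than $\mathrm{P}\ne\mathrm{NP}$. As a corollary, the largest sparsity at which a given matrix has the $\ell_1/\ell_2$ guarantee of compressed sensing is NP-hard to approximate within any constant.

The proof rests on a geometric construction. For every fixed $\delta>0$, the cube $[-1,1]^d$ is within Euclidean Hausdorff distance $\delta\sqrt d$ of a linear image of a section of an $\ell_1$ ball of dimension $\mathrm{poly}(d)$.

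## 1 Introduction

A subspace $V\subseteq\mathbb{R}^n$ is a Euclidean section of $\ell_1^n$ when $\|x\|_1$ and $\sqrt n\|x\|_2$ agree on $V$ up to a constant factor. The best such factor is the distortion of $V$. Random subspaces of proportional dimension have constant distortion [FLM77, Kas77], and matrices with such kernels are good compressed sensing matrices [KT07].

There are two ways to obtain a subspace whose distortion is known with certainty. The first is to construct it deterministically. Guruswami, Lee and Razborov [GLR08] did so with slowly growing distortion. Karnin [Kar10] obtained constant distortion after replacing $\ell_2$ by $\ell_p$ for any fixed $p<2$, using matrices with $O(1)$ non-zero entries per row. The second way is to take a candidate and estimate its distortion. The absence of an algorithm that verifies a given matrix is one of the motivations in [Kar10]. We show that no efficient general algorithm of this kind exists unless $\mathrm{P}=\mathrm{NP}$, even if it may err by an arbitrary constant factor.

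Hardness is known for several neighboring problems. These include finding the sparsest vector in a real subspace [BGLR25] and computing $\ell_r\to\ell_p$ operator norms for $1<r<p<2$ [BGG+19]. Neither result reaches the $\ell_1/\ell_2$ distortion. The closest work to ours is that of Bhattiprolu [Bha26], who proved almost polynomial factor hardness for this problem, assuming that NP has no randomized quasi-polynomial time algorithms. As reported there, the earlier results were NP-hardness for a factor $1+1/n^{\Omega(1)}$ and hardness under the Small Set Expansion Hypothesis [BBH+12]. To our knowledge, no fixed factor larger than 1 was known to be NP-hard.

Table 1: Hardness of approximating the $\ell_1/\ell_2$ distortion

| Factor | Assumption | Paper |
|---|---|---|
| $1+1/n^{\Omega(1)}$ | $\mathrm{P}\neq\mathrm{NP}$ | Tao; see [Bha26] |
| almost polynomial | Small Set Expansion Hypothesis | [BBH+12]; see [Bha26] |
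| almost polynomial | NP is not in randomized quasi-polynomial time | [Bha26] |
| every constant | $\mathrm{P}\neq\mathrm{NP}$ | this paper |
| $2^{(\log n)^{1-\beta}}$ | NP is not in deterministic quasi-polynomial time | this paper |

### 1.1 Definitions and results

**Definition 1.1.** *For $1<p\le 2$ and a non-zero subspace $V\subseteq\mathbb{R}^n$, let*

$$\rho_p(V)=\max_{0\ne x\in V}\frac{\|x\|_p}{\|x\|_1},\qquad \Delta_p(V)=n^{1-1/p}\rho_p(V).$$

*We call $\Delta_p(V)$ the $\ell_1/\ell_p$ distortion of $V$.*

In [Kar10] the maximal ratio is divided by the minimal ratio, rather than by $n^{1/p-1}$. When $\dim V\ge n/2$ the two conventions differ by a factor of at most 2. Indeed, a vertex of $V\cap[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$, so the minimal ratio lies between $n^{1/p-1}$ and $2n^{1/p-1}$. Our hardness results therefore hold for both conventions.

**Theorem 1.2.** *Fix rationals $1<p\le2$ and $0<\epsilon\le1/2$. There are a constant $s=s(p,\epsilon)$ and a deterministic algorithm with the following properties. Given a 3CNF formula $\varphi$ and an integer $t\ge1$, it runs in time $|\varphi|^{O_{p,\epsilon}(t)}$ and outputs a rational $D>0$ and a $\{0,\pm1\}$ matrix $A$. The matrix has $n$ columns, at most $\epsilon n$ rows, at most $s$ non-zero entries per row, and $\Delta_p(\mathrm{Ker}(A))\le n^\epsilon$. Moreover:*

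- *If $\varphi$ is satisfiable then $\Delta_p(\mathrm{Ker}(A))\ge 2^tD$.*
- *If $\varphi$ is unsatisfiable then $\Delta_p(\mathrm{Ker}(A))\le D$.*

To approximate a quantity $\Delta$ within a factor $C$ means to output a number in $[\Delta,C\Delta]$.

**Corollary 1.3.** *Fix $p,\epsilon$ as above, and consider the problem of approximating $\Delta_p(\mathrm{Ker}(A))$ for matrices obeying the restrictions of Theorem 1.2.*

1. *The problem is NP-hard for every constant factor.*
2. *For fixed $0<\beta<1$, no polynomial time algorithm achieves the factor $2^{(\log n)^{1-\beta}}$, unless NP is contained in deterministic quasi-polynomial time.*
3. *For some $c=c(p,\epsilon)>0$, no polynomial time algorithm achieves the factor $n^{c/\log\log n}$, unless 3SAT on $v$ variables can be solved in time $2^{o(v)}$.*

The distortion of our instances is a small power of $n$ in both cases of Theorem 1.2. We do not prove that it is hard to distinguish distortion $O(1)$ from large distortion.

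The main step is the following theorem. Here $B_q^N$ denotes the unit ball of $\ell_q^N$.

**Theorem 1.4.** *For every $d\ge2$ and $0<\delta<1$, one can construct deterministically, in time $d^{O(1/\delta^2)}$, a subspace $E\subseteq\mathbb{R}^N$ with $N=d^{O(1/\delta^2)}$ and a linear map $T:E\to\mathbb{R}^d$ such that*

$$[-1,1]^d\ \subseteq\ T(E\cap B_1^N)\ \subseteq\ [-1,1]^d+\delta\sqrt d\,B_2^d .$$

We also obtain hardness for least absolute deviation hyperplane fitting. The quantity below is also the inradius of the zonotope $\sum_i[-a_i,a_i]$.

**Corollary 1.5.** *Given points $a_1,\dots,a_n\in\mathbb{Q}^r$, with $r$ part of the input, it is NP-hard to approximate $\min_{\|u\|_2=1}\sum_i|\langle a_i,u\rangle|$ within any constant factor.*

### 1.2 Application to Compressed Sensing

#### 1.2.1 Background

Given $Ax$, the Basis Pursuit algorithm returns a vector $y$ of least $\ell_1$ norm with $Ay=Ax$. Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the set of $k$-sparse vectors. We say that $A$ has the *$\ell_1/\ell_p$ guarantee at sparsity $k$* if, for every $x$ and every such $y$,

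$$\|x-y\|_p\le k^{1/p-1}\sigma_k(x).$$

Let $k_p(A)$ be the largest such $k$, or $0$ if there is none. Kashin and Temlyakov [KT07] related this guarantee to the distortion of $\mathrm{Ker}(A)$ for $p=2$, and [Kar10] extended the relation to $p<2$.

#### 1.2.2 The application

**Theorem 1.6.** *Fix rationals $1<p\le2$ and $0<\epsilon\le 1/2$. It is NP-hard to approximate $k_p(A)$ within any constant factor. This holds even for $\{0,\pm1\}$ matrices with $n$ columns, at most $\epsilon n$ rows and $O_{p,\epsilon}(1)$ non-zero entries per row.*

### 1.3 Our techniques

Take $p=2$ for this overview. Splitting a coordinate into many equal parts preserves its $\ell_1$ mass and makes its $\ell_2$ mass negligible. This lets us choose the numerator and the denominator of $\rho_2$ separately. Computing the distortion is therefore as hard as maximizing $\|Lx\|_2$, for a given matrix $L$, over a body $K=T(E\cap B_1^N)$. If $K$ were a cube, this would include Max-Cut. On graphs of bounded degree, the approximate cube of Theorem 1.4 suffices for a constant gap, which tensor powers then amplify.

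The $k$-dimensional cube is a linear image of $B_1^{2^k}$. So, at polynomial size, the norm defining $K$ can take a maximum of $O(\log d)$ numbers and average it over polynomially many choices. The natural attempt is to take the maximum of a few random coordinates of $x$. This misses a few huge coordinates, which may carry most of the $\ell_2$ mass.

To find such coordinates, we make a single number in the maximum responsible for a whole block. Let $\xi_1,\dots,\xi_b$ be 4-wise independent signs. Every $y\in[-1,1]^b$ can be written as

$$y_i=2\sqrt b\ \mathbb{E}[\xi_iw]$$

with an auxiliary random variable $|w|\le1$. Conversely, any representation of this form, for any $y$, has $\mathbb{E}|w|\ge\|y\|_\infty/(2\sqrt b)$. We use random blocks of sizes $1,4,16,\dots,d$. A large coordinate of size $u$ is exposed when it falls in a block whose size is a small multiple of $u^2$. This has probability about $u^2/d$, which is proportional to the coordinate's $\ell_2$ mass. A constant number of blocks of each size thus controls the total mass outside the cube.

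Several of the ideas come from earlier work. Bhattiprolu [Bha26] also tests all sparsity scales, using sparse Gaussian rows. Comparing the $i$-th sampled coordinate with $\sqrt i$ is a form of precision sampling [AKO11]. Representations with bounded coefficients are known as Kashin representations [LV10], and tensor products of sections are used in [IS10]. Our contribution is to place bounded auxiliary variables for all the scales under one maximum. The scales then cost a factor $2^{O(\log d)}$ in the size, while the gap stays constant.

### 1.4 Organization

Section 2 collects the known results that we use. Section 3 describes how distortion behaves under three operations on subspaces. Section 4 constructs the approximate cube, and Section 5 analyzes it. Section 6 proves Theorem 1.2. Its consequences are derived in Appendix A.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Expectations over finite sets are uniform. A subspace $V\subseteq\mathbb{R}^n$ has *size at most $S$* if it is given as the kernel of an integer matrix $B$ with $n+\sum_{i,j}|B_{ij}|\le S$.

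### 2.1 Limited Independence

Let $d=4^\ell$ with $\ell\ge1$, and let $\mathbb{F}=\{\alpha_1,\dots,\alpha_d\}$ be the field with $d$ elements.

A *sample* is a sequence $\pi(i)=a\alpha_i+b$, $i\in[d]$, with $a,b\in\mathbb{F}$. The entries of a random sample are uniform in $\mathbb{F}$ and pairwise independent.

Let $\Omega$ be the set of the $d^4$ polynomials of degree at most 3 over $\mathbb{F}$. Put $\xi_i(\omega)=(-1)^{\mathrm{Tr}(\omega(\alpha_i))}$, where $\mathrm{Tr}:\mathbb{F}\to\mathbb{F}_2$ is the trace. The signs $\xi_1,\dots,\xi_d$ are uniform and 4-wise independent. The next lemma is standard.

**Lemma 2.1.** *For $b\le d$ and $y\in\mathbb{R}^b$ there is $w:\Omega\to\mathbb{R}$ with $\max|w|\le\sqrt3\|y\|_2$ and $\mathbb{E}[\xi_iw]=y_i$ for all $i\in[b]$.*

*Proof.* Let $f=\sum_{i\le b}u_i\xi_i$. Then $\mathbb{E}f^2=\|u\|_2^2$ and $\mathbb{E}f^4\le3\|u\|_2^4$. Hölder's inequality gives $\mathbb{E}f^2\le(\mathbb{E}|f|)^{2/3}(\mathbb{E}f^4)^{1/3}$, so $\|u\|_2\le\sqrt3\,\mathbb{E}|f|$. The functional $f\mapsto\langle u,y\rangle$ therefore has norm at most $\sqrt3\|y\|_2$ on the span of $\xi_1,\dots,\xi_b$ in $L_1(\Omega)$. Extend it to $L_1(\Omega)$ by the Hahn–Banach theorem, and let $w$ represent the extension. □

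### 2.2 Two Known Theorems

Let $\mathrm{mc}(G)$ be the number of edges in a maximum cut of a graph $G$. The PCP theorem [AS98, ALM+98] and the reductions of [PY91] give the following.

**Theorem 2.2.** *There are constants $d_0\in\mathbb{N}$ and $0<\gamma<1$, and a deterministic polynomial time map from 3CNF formulas $\varphi$ to pairs $(G,c)$, as follows. The graph $G$ has all its degrees between $1$ and $d_0$, and $c$ is a positive integer. If $\varphi$ is satisfiable then $\mathrm{mc}(G)\ge c$. Otherwise $\mathrm{mc}(G)\le(1-\gamma)c$.*

To make our subspaces high dimensional we use Karnin's construction, with its exponent fixed in advance.

**Theorem 2.3** ([Kar10], Theorem 1.2 and Section 4). *For fixed $1<q<2$ and $0<\epsilon\le1/2$ there is a constant $C$ with the following property. For all sufficiently large $M$, one can construct in deterministic polynomial time a $\{0,\pm1\}$ matrix with $M$ columns, at most $\epsilon M$ rows and at most $C$ non-zero entries per row, whose kernel $W$ satisfies $\Delta_q(W)\le C$.*

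By Hölder's inequality and $\|x\|_2\le\|x\|_q$, this kernel satisfies

$$\Delta_p(W)\le\Delta_2(W)\le CM^{1/q-1/2}\qquad(1<p\le 2).\tag{1}$$

## 3 Distortion and Operations on Subspaces

Throughout this section $1<p\le2$. We identify $V\otimes W$ with the space of matrices whose columns lie in $V$ and whose rows lie in $W$. The first lemma is well known (see [IS10] for the tensor product).

**Lemma 3.1.** *For non-zero subspaces $V,W$,*

$$\rho_p(V\oplus W)=\max\{\rho_p(V),\rho_p(W)\},\qquad \Delta_p(V\otimes W)=\Delta_p(V)\Delta_p(W).$$

*Proof.* The first identity follows from $\|(x,y)\|_p\le\|x\|_p+\|y\|_p$. For the second, let $z\in V\otimes W$ have columns $z^j$. Applying the bound for $W$ to each row, then the triangle inequality, and then the bound for $V$ to each column, we get

$$\|z\|_p\le\rho_p(W)\Big\|\sum_j|z^j|\Big\|_p\le\rho_p(W)\sum_j\|z^j\|_p\le\rho_p(W)\rho_p(V)\|z\|_1.$$

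Equality holds for the tensor product of two maximizers. □

The second lemma makes the defining equations sparse.

**Lemma 3.2.** *Let $V\subseteq\mathbb{R}^n$ be non-zero and of size at most $S$, and let $R\ge S^4$ be an integer. In time $\mathrm{poly}(R)$ one can construct a $\{0,\pm1\}$ matrix with $n'\in[Rn,2Rn]$ columns, at most $n'$ rows and at most 3 non-zero entries per row, whose kernel $V'$ satisfies*

$$\Delta_p(V)/2\le\Delta_p(V')\le4\Delta_p(V).$$

*Proof.* Write each equation of $V$ as a signed sum of coordinates of $x$, with repetitions. Introduce a variable for each partial sum, and require the last partial sum of each equation to vanish. Also take $R$ copies of $x$ in total, tied together by equalities. Every equation now has at most three terms, with coefficients $\pm1$. Discard linearly dependent equations.

The solutions are the vectors $x'=(x,\dots,x,y)$ with $x\in V$, where $y$ lists the partial sums. There are at most $S$ partial sums, each bounded by $S\|x\|_\infty$. Hence $\|y\|_p\le\|y\|_1\le\sqrt R\|x\|_\infty$, and

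$$R^{1/p}\|x\|_p\le\|x'\|_p\le2R^{1/p}\|x\|_p,\qquad R\|x\|_1\le\|x'\|_1\le2R\|x\|_1.$$

Since $Rn\le n'\le Rn+S\le 2Rn$, the claim follows. □

## 4 The Construction and Its First Properties

Let $d=4^\ell$ with $\ell\geq1$, and let $m\ge2$ be an integer. We index the coordinates of $\mathbb{R}^d$ by $\mathbb{F}$. Let $\Pi$ be the set of all $m$-tuples $\pi=(\pi_1,\dots,\pi_m)$ of samples, and put

$$\mathcal F=[m]\times\{*,0,1,\dots,\ell\},\qquad \Sigma=\{-1,1\}^{\mathcal F}.$$

The index $(k,*)$ will test the first entry of $\pi_k$, and the index $(k,j)$ will test its first $4^j$ entries. Our ambient space is $\mathbb{R}^{\Pi\times\Omega\times\Sigma}$, whose dimension is

$$N=d^{2m}\cdot d^4\cdot(4\sqrt d)^m=d^{O(m)}.$$

For a vector $\mu$ in this space and $f\in\mathcal F$, define

$$w_f(\pi,\omega)=\sum_{\sigma\in\Sigma}\sigma_f\,\mu(\pi,\omega,\sigma).$$

We set $Q=|\Pi||\Omega|$ and use the normalized norm $\|\mu\|=\|\mu\|_1/Q$.

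**Definition 4.1.** *The subspace $E$ consists of all $\mu$ for which there is $x\in\mathbb{R}^d$ such that, for all $\pi\in\Pi$ and $k\in[m]$,*

$$w_{k,*}(\pi,\omega)=x_{\pi_k(1)}\qquad(\omega\in\Omega),\tag{2}$$

$$2^{j+1}\,\mathbb{E}_\omega\big[\xi_i(\omega)\,w_{k,j}(\pi,\omega)\big]=x_{\pi_k(i)}\qquad(0\le j\le\ell,\ 1\le i\le4^j).\tag{3}$$

*By (2), the vector $x$ is determined by $\mu$. We write $x=T_0\mu$.*

For each $v\in\mathbb{F}$, fix one instance of (2) that expresses $x_v$ as a signed sum of coordinates of $\mu$. Substitute these sums in (2) and (3), and multiply (3) by $d^4$. This shows that $E$ has size $d^{O(m)}$, and that its equations can be written down in time $d^{O(m)}$.

**Lemma 4.2.** *For every $x\in[-1,1]^d$ there is $\mu\in E$ with $T_0\mu=x$ and $\|\mu\|=1$.*

*Proof.* We first choose functions $w_f$ with values in $[-1,1]$ that satisfy (2) and (3). Define $w_{k,*}$ by (2). For each $\pi,k,j$, apply Lemma 2.1 to the vector

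$$y=\big(2^{-j-1}x_{\pi_k(i)}\big)_{i\le4^j}.$$

Since $\|y\|_2\le1/2$, we obtain a function $w_{k,j}(\pi,\cdot)$ that is bounded by $\sqrt3/2$ and satisfies (3).

Now put

$$\mu(\pi,\omega,\sigma)=\prod_{f\in\mathcal F}\frac{1+\sigma_fw_f(\pi,\omega)}2 .$$

For each $(\pi,\omega)$ this is a probability distribution on $\Sigma$, under which $\sigma_f$ has mean $w_f(\pi,\omega)$. Hence $\mu\in E$, $T_0\mu=x$ and $\|\mu\|_1=Q$. □

**Lemma 4.3.** *Let $\mu\in E$ and $x=T_0\mu$. There is a function $H:\Pi\to[0,\infty)$ with $\mathbb{E}H=\|\mu\|$ such that, for all $\pi\in\Pi$, $k\in[m]$ and $i\in[d]$,*

$$|x_{\pi_k(1)}|\le H(\pi),\qquad |x_{\pi_k(i)}|\le4\sqrt i\,H(\pi).$$

*Proof.* Let $H(\pi)=\mathbb{E}_\omega\sum_\sigma|\mu(\pi,\omega,\sigma)|$. Then $\mathbb{E}H=\|\mu\|$, and $\mathbb{E}_\omega|w_f(\pi,\omega)|\le H(\pi)$ for every $f$. The first inequality follows from (2). For the second, use (3) with the least $j\geq 0$ such that $i\le4^j$. For this $j$ we have $2^{j+1}\le4\sqrt i$. □

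## 5 Analysis of the Samples

In this section we fix $\mu\in E$ with $\|\mu\|\le1$, and take $x$ and $H$ as in Lemma 4.3. For a uniform $\pi\in\Pi$, the samples $\pi_1,\dots,\pi_m$ are independent and $\mathbb{E}H\le1$.

### 5.1 Large and Moderate Entries

**Lemma 5.1.** $\displaystyle\sum_{v:\,|x_v|\ge12}x_v^2\le128\,d/m$.

*Proof.* Let $Z_k$ be the number of $i\in[d]$ with $|x_{\pi_k(i)}|>8\sqrt i$. The variables $Z_1,\dots,Z_m$ are independent and have a common mean $\lambda$. Each is a sum of pairwise independent indicators, so $\mathbb{E}Z_k^2\le\lambda+\lambda^2$. By the Cauchy–Schwarz inequality, $\Pr[Z_k>0]\ge\lambda/(1+\lambda)$.

If $H(\pi)\le2$ then all the $Z_k$ vanish, by Lemma 4.3. Markov's inequality thus gives

$$\frac12\le\Pr[H\le2]\le(1+\lambda)^{-m}\le\frac1{1+m\lambda}.$$

Hence $\lambda\le1/m$.

For $v\in\mathbb{F}$, let $r_v$ be the number of $i\in[d]$ with $i<x_v^2/64$. Every entry of a sample is uniform, so

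$$\sum_vr_v=\lambda d\le d/m.$$

In particular $r_v<d$, which implies $r_v\ge x_v^2/64-1$. When $|x_v|\ge12$, this is at least $x_v^2/128$. Summing over these $v$ proves the lemma. □

**Lemma 5.2.** $\displaystyle\sum_{v:\,|x_v|<12}(|x_v|-1)_+^2\le22\,d/m$.

*Proof.* For $u>0$, let $g(u)$ be the fraction of coordinates $v$ with $|x_v|>1+u$. If $H(\pi)\le1+u$, then by Lemma 4.3 none of the independent uniform coordinates $\pi_1(1),\dots,\pi_m(1)$ is of this kind. By Markov's inequality,

$$\frac u{1+u}\le\Pr[H\le1+u]\le(1-g(u))^m\le e^{-mg(u)}.$$

It follows that $g(u)\le\ln(1+1/u)/m\le1/(mu)$. Therefore

$$\frac1d\sum_v\min\{(|x_v|-1)_+,\,11\}^2=\int_0^{11}2u\,g(u)\,du\le\frac{22}m. \qquad\square$$

### 5.2 The Approximate Cube

The squared Euclidean distance from $x$ to the cube is $\sum_v(|x_v|-1)_+^2$. Lemmas 4.2, 5.1 and 5.2 thus give the following.

**Corollary 5.3.** *For $d=4^\ell\ge4$ and $m\ge2$,*

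$$[-1,1]^d\ \subseteq\ \{T_0\mu:\mu\in E,\ \|\mu\|\le1\}\ \subseteq\ [-1,1]^d+\sqrt{150\,d/m}\;B_2^d.$$

*Proof of Theorem 1.4.* Round $d$ up to a power of 4, which increases it by a factor of at most 4. Apply Corollary 5.3 with $m=\lceil600/\delta^2\rceil$. Let $T$ be $QT_0$ followed by the projection onto the original $d$ coordinates. □

## 6 The Reduction

Fix $p$ and $\epsilon$ as in Theorem 1.2. All constants in this section may depend on them. Let $(G,c)$ be obtained from $\varphi$ by Theorem 2.2, and let $e$ be the number of edges of $G$. By taking disjoint copies of $G$ and scaling $c$ accordingly, we may assume that $e$ exceeds any prescribed constant. Fix a rational $0<\theta\le1$ with

$$(1+\theta)^4\sqrt{1-\gamma}\le1.\tag{4}$$

### 6.1 A Constant Gap

Let $d$ be the least power of 4 that is at least the number of vertices of $G$. Since $G$ has no isolated vertices, $4\le d\le8e$. Identify the vertices with distinct coordinates of $\mathbb{R}^d$, orient the edges arbitrarily, and define $L:\mathbb{R}^d\to\mathbb{R}^e$ by $(Lx)_{uv}=x_u-x_v$.

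Take $E,T_0,Q$ from Section 4 with the constant $m=\lceil2400\,d_0/\theta^2\rceil$, and put

$$\nu=\max\{\|LT_0\mu\|_p:\ \mu\in E,\ \|\mu\|=1\}.$$

**Lemma 6.1.** $2\,\mathrm{mc}(G)^{1/p}\le\nu\le2(1+\theta)\,\mathrm{mc}(G)^{1/p}$. *In particular, $2\le\nu\le4e$.*

*Proof.* The convex function $\|Lx\|_p$ attains its maximum over the cube at a vertex, and this maximum is $2\,\mathrm{mc}(G)^{1/p}$. Corollary 5.3 then gives the lower bound.

For the upper bound, write $T_0\mu=y+z$ with $y$ in the cube and $\|z\|_2^2\le150d/m\le 1200e/m$. Then

$$\|Lz\|_2^2\le2d_0\|z\|_2^2\le\theta^2e.$$

Since $p\le2$ and $e\le2\,\mathrm{mc}(G)$, we get

$$\|Lz\|_p\le e^{1/p-1/2}\|Lz\|_2\le\theta e^{1/p}\le2\theta\,\mathrm{mc}(G)^{1/p}.$$

The triangle inequality completes the proof. □

Next we express $\nu$ as a distortion. Let $a=\lceil2p/(p-1)\rceil$ and $h=\lceil4e^2/\theta\rceil$. Define

$$V_1=\big\{\big(Qh^{a-1}LT_0\mu,\ \underbrace{\mu,\dots,\mu}_{h^a\text{ copies}}\big):\ \mu\in E\big\}\subseteq\mathbb{R}^{n_1}.$$

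As $a$ and $m$ are constants, $V_1$ has size $h^{O(1)}$ and can be constructed in polynomial time.

**Lemma 6.2.** *We have*

$$\frac{\nu}{(1+\theta)h}\le\rho_p(V_1)\le\frac{(1+\theta)\nu}h\qquad\text{and}\qquad\Delta_p(V_1)\ge h.$$

*Proof.* Let $z\in V_1$ correspond to $\mu$, normalized so that $\|\mu\|=1$, that is, $\|\mu\|_1=Q$. Since $\|LT_0\mu\|_1\le e\nu\le4e^2\le\theta h$,

$$Qh^a\le\|z\|_1\le(1+\theta)Qh^a.$$

The copies of $\mu$ together have $\ell_p$ norm at most $Qh^{a/p}\le Qh^{a-2}$. Hence

$$Qh^{a-1}\|LT_0\mu\|_p\le\|z\|_p\le Qh^{a-1}(\nu+1/h)\le(1+\theta)Qh^{a-1}\nu.$$

Dividing and maximizing over $\mu$ gives the first claim. In particular $\rho_p(V_1)\ge1/h$. The second claim follows because $n_1^{1-1/p}\ge h^{a(1-1/p)}\ge h^2$. □

Put $\Delta_0=2c^{1/p}n_1^{1-1/p}/h$. Combining Theorem 2.2, the last two lemmas and (4), and using $(1-\gamma)^{1/p}\le\sqrt{1-\gamma}$, we obtain the following.

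**Corollary 6.3.** *If $\varphi$ is satisfiable then $\Delta_p(V_1)\ge\Delta_0/(1+\theta)$. Otherwise $\Delta_p(V_1)\le\Delta_0/(1+\theta)^2$.*

### 6.2 The Proof

*Proof of Theorem 1.2.* Choose an integer $\tau=O(t)$ with $(1+\theta)^\tau\ge(48/\epsilon)2^t$.

**Amplifying the gap.** Let $V_2=V_1^{\otimes\tau}$. It is defined by imposing the equations of $V_1$ on every axis-parallel line of a $\tau$-dimensional array. Its size is therefore at most $S=h^{C_1\tau}$ for an integer constant $C_1$. By Lemmas 3.1 and 6.2,

$$\Delta_p(V_2)=\Delta_p(V_1)^\tau\ge h^\tau.$$

**Making the equations sparse.** Apply Lemma 3.2 to $V_2$ with $R=S^{\lceil4/\epsilon\rceil}$. This gives a matrix $A_3$ with kernel $V_3\subseteq\mathbb{R}^{n_3}$, where

$$\Delta_p(V_2)/2\le\Delta_p(V_3)\le4\Delta_p(V_2).$$

**Raising the dimension.** Let $M=\lceil2n_3/\epsilon\rceil$. Then $M\le h^{C_2\tau}$ for a constant $C_2$. Fix $1<q<2$ with $1/q-1/2\le1/(2C_2)$. Let $A_4$ be the matrix with $M$ columns given by Theorem 2.3 for the parameters $q$ and $\epsilon/2$, and let $W$ be its kernel. By (1), once $e$ (and hence $h$) exceeds a suitable constant,

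$$\Delta_p(W)\le Ch^{\tau/2}\le h^\tau/2\le\Delta_p(V_3).$$

As $M\ge n_3$, it follows that $\rho_p(W)\le\rho_p(V_3)$.

The output matrix $A$ is block diagonal, with blocks $A_3$ and $A_4$. It has $n=n_3+M\le3n_3/\epsilon$ columns and at most $n_3+\epsilon M/2\le\epsilon n$ rows. Its entries are in $\{0,\pm1\}$, each row has $O(1)$ non-zero entries, and it is constructed in time $h^{O(\tau)}=|\varphi|^{O(t)}$.

By Lemma 3.1, $\Delta_p(\mathrm{Ker}(A))=(n/n_3)^{1-1/p}\Delta_p(V_3)$. Therefore

$$\frac12\,\Delta_p(V_1)^\tau\le\Delta_p(\mathrm{Ker}(A))\le\frac{12}\epsilon\,\Delta_p(V_1)^\tau.\tag{5}$$

Since $\Delta_p(V_1)^\tau=\Delta_p(V_2)\le S\le n^{\epsilon/4}$, the right side of (5) is at most $n^\epsilon$ when $e$ is large enough.

**The threshold.** Let $U=(\Delta_0/(1+\theta)^2)^\tau$, and compute a rational $D$ with $12U/\epsilon\le D\le24U/\epsilon$. If $\varphi$ is unsatisfiable, Corollary 6.3 and (5) give $\Delta_p(\mathrm{Ker}(A))\le D$. If $\varphi$ is satisfiable, they give

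$$\Delta_p(\mathrm{Ker}(A))\ge\frac12(1+\theta)^\tau U\ge\frac{24}\epsilon\,2^tU\ge2^tD. \qquad\square$$

## A Proofs of the Consequences

*Proof of Corollary 1.3.* By Theorem 1.2, an approximation within a factor smaller than $2^t$ decides whether $\varphi$ is satisfiable. Also $\log n\le Ct\log|\varphi|$ for a constant $C$.

For the first item, take $t$ to be a large constant.

For the second, take $t=\lceil(\log|\varphi|)^{1/\beta}\rceil$. The reduction runs in quasi-polynomial time, and $(\log n)^{1-\beta}=O(t^{1-\beta^2})=o(t)$.

For the third, take $t=\lceil|\varphi|^{1/4}\rceil$. Then $\log n/\log\log n=O(t)$, so $n^{c/\log\log n}<2^t$ for a small constant $c$. A formula on $v$ variables without repeated clauses has $|\varphi|=O(v^3\log v)$, so the total running time is $2^{o(v)}$. □

*Proof of Corollary 1.5.* Take $A$ from Theorem 1.2 with $p=2$. By Gram–Schmidt orthogonalization and scaling by powers of 2, compute a rational matrix $B$ whose columns form an orthogonal basis of $\mathrm{Ker}(A)$ and have lengths in $[1,2]$. Let the points $a_i$ be the rows of $B$. Since $\|u\|_2\le\|Bu\|_2\le2\|u\|_2$, the value $\min_{\|u\|_2=1}\|Bu\|_1$ lies between $1/\rho_2(\mathrm{Ker}(A))$ and $2/\rho_2(\mathrm{Ker}(A))$. Now apply Corollary 1.3. □

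The last lemma is the argument of [KT07] and [Kar10, Appendix B], included for completeness.

**Lemma A.1.** *Let $1<p\le2$ and $p'=p/(p-1)$. Suppose that $\mathrm{Ker}(A)\ne\{0\}$, and let $\rho=\rho_p(\mathrm{Ker}(A))$. Then*

$$\lfloor(4\rho)^{-p'}\rfloor\le k_p(A)\le\rho^{-p'}.$$

*Proof.* If $x\in\mathrm{Ker}(A)$ then Basis Pursuit returns $0$. The guarantee at sparsity $k$ therefore implies $\|x\|_p\le k^{-1/p'}\|x\|_1$ on the kernel, which gives the upper bound.

For the lower bound, let $1\le k\le(4\rho)^{-p'}$. Given $x$ and an output $y$, put $z=x-y\in\mathrm{Ker}(A)$, and let $J$ index the $k$ largest entries of $x$ in absolute value. From $\|y\|_1\le\|x\|_1$ we get

$$\|z\|_1\le2\|z_J\|_1+2\sigma_k(x).$$

Also $\|z_J\|_1\le k^{1/p'}\rho\|z\|_1\le\|z\|_1/4$. Thus $\|z\|_1\le4\sigma_k(x)$, and $\|z\|_p\le4\rho\,\sigma_k(x)\le k^{-1/p'}\sigma_k(x)$. □

*Proof of Theorem 1.6.* Decreasing $\epsilon$ if necessary, assume that $\epsilon\le1/(2p')$. The matrices of Theorem 1.2 then satisfy

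$$\rho^{-p'}=n/\Delta_p(\mathrm{Ker}(A))^{p'}\ge\sqrt n.$$

For large $n$, Lemma A.1 shows that $k_p(A)$ is within a constant factor of $\rho^{-p'}$. A constant factor approximation of $k_p(A)$ would thus give one of $\Delta_p(\mathrm{Ker}(A))$, which is NP-hard by Corollary 1.3. □
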